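# SPARSE PERTURBATIONS AND WELL POSEDNESS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the linear program $\inf\{cx : Ax\ge b\}$ and its dual. Here $A$ is $m\times n$ with $m\ge n\ge2$, $c\ne0$, and $b$ has a positive entry or at most $n$ zero entries. Perturbing all of $A$, with $b$ and $c$ fixed, generically leaves no problem that is solvable but ill posed. We ask how few entries of $A$ suffice, if they are chosen without looking at the problem. For a fixed set of entries the minimum is exactly $n(m-n+2)$. If each entry independently receives symmetric atomless noise with probability $p$, then $p\ge(2+\varepsilon)\ln n/n$ suffices with high probability, uniformly in $m$. For $m\ge(1+\varepsilon)n$ the constant $2$ is optimal. In the same range, every random perturbation needs $(1-o(1))(m-n)\ln n$ nonzero entries, and $(1-o(1))(2m-n)\ln n$ if its law is invariant under sign changes of the rows. For such invariant laws and $m/n\to\infty$, the optimal number of entries is thus $(2+o(1))\,m\ln n$.

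**Key words:** *well posedness, linear programming, genericity, sparse perturbation, sharp threshold*

**Mathematics Subject Classification:** *49K40, 90C05, 90C31, 60C05*

## 1 Introduction

An optimization problem is well posed when it has exactly one solution and this solution is stable under small changes of the data. Genericity theorems assert that ill posed problems are exceptional in a given family. The fewer data the family allows to vary, the stronger the theorem.

We study how far this can be pushed for the pair

$$\mathcal P_A:\begin{cases}\inf cx\\ Ax\ge b\end{cases}\qquad\qquad \mathcal P_A^D:\begin{cases}\sup by\\ A^ty=c,\ y\ge0,\end{cases}$$

where $A$ is an $m\times n$ matrix and $m\ge n\ge 2$. Classically, degeneracy is removed by perturbing the $m+n$ entries of $b$ and $c$ (see [4]). Lucchetti, Radrizzani and Villa [12], starting from a theorem on matrix games [2], keep $b$ and $c$ fixed and vary only $A$. They show that the ill posed problems lie in finitely many algebraic hypersurfaces. A mild hypothesis on $b$ is needed for this (Example 2.2), and we assume it throughout.

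In [12] all $mn$ entries of $A$ may move. We ask how many of them have to. The perturbation must be chosen before $(A,b,c)$ is known, and it *fails* if the perturbed problem is solvable but ill posed. Our results are the following.

1. **Prescribed entries** (Theorem 3.2). We characterize the sets of entries for which the theorem of [12] remains true for all data. The smallest have $n(m-n+2)$ elements. So at most $n(n-2)$ entries can be frozen, however large $m$ is.

2. **Independent random entries** (Theorems 4.3 and 5.2). Let each entry receive symmetric atomless noise with probability $p$. If $p\ge(2+\varepsilon)\ln n/n$, the probability of failure tends to $0$ as $n\to\infty$, uniformly in the problem and in $m$. If $p\le(2-\varepsilon)\ln n/n$ and $m\ge(1+\varepsilon)n$, it tends to $1$ on a suitable problem.

3. **Arbitrary random perturbations** (Theorem 5.5). Let $m\ge(1+\varepsilon)n$. Every random perturbation with at most $(1-\varepsilon)(m-n)\ln n$ nonzero entries fails on some problem with probability tending to $1$. The bound rises to $(1-\varepsilon)(2m-n)\ln n$ for laws invariant under sign changes of the rows. Among those laws, independent sampling is therefore asymptotically optimal when $m/n\to\infty$.

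The threshold in item 2 is twice the threshold $\ln n/n$ at which sparse noise makes every given square matrix nonsingular, which is that for perfect matchings [8]. The reason is that a perturbation which relaxes a constraint can push it out of the optimal basis. In this way the optimizer can avoid half of the noise.

We close with the related literature. Quantitative nondegeneracy under dense Gaussian noise was studied by Spielman and Teng [17]; the mismatch between dense noise and sparse programs is discussed in [1]. Sparse noise is known to regularize square matrices [18, 16], and perturbations storable in linear space are studied in [5]. Those works bound condition numbers, which we do not. They concern a single matrix, whereas a linear program chooses among $\binom mn$ submatrices after the noise is drawn. By item 1, a sparse pattern cannot protect all of them when $m\gg n$. We know of no earlier threshold or lower bound for this problem.

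Several tools are borrowed. The combinatorics of item 1 parallels that of sparsest generator matrices of MDS codes [7]. Section 4 uses the perturbations of [4, 13], and it adapts the summation over bases familiar from random sampling in geometric optimization [6, 10]. Lemma 5.4 carries over to vectors an argument of Kozma and Moran [11] for graph orientations.

## 2 Statement of the Problem and Notations

Write $[n]=\{1,\dots,n\}$. The rows of $A$ are denoted by $a_i$. The submatrix on the rows $I$ is $A_I$, and its part in the columns $K$ is $A_{I,K}$. The vectors $b,c$ always satisfy

$$c\neq0,\qquad b\text{ has a positive entry or at most } n \text{ zero entries.}\tag{H}$$

**Definition 2.1.** Given $b$ and $c$, the matrix $A$ is *solvable* if $\mathcal P_A$ and $\mathcal P_A^D$ have solutions. It is *well posed* if each has exactly one. It is *ill posed* if it is solvable but not well posed.

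By [12, Theorem 5.2], this uniqueness is equivalent to the stronger notion of well posedness used there.

**Example 2.2.** Let $b=(0,0,0,-1)$ and $c=(1,1)$, and let the rows of $A$ be close to $(1,0),(0,1),(1,1),(1,1)$. Then $x=0$ is optimal. Every small $y_3\ge0$ extends to a dual solution with $y_4=0$. So an open set of matrices is ill posed, and the condition $b\ne0$ stated in [12] has to be strengthened, as in (H).

**Definition 2.3.** The *failure probability* of a random $m\times n$ matrix $H$ is

$$\Phi(H)=\sup\ \mathbb P\big(A^0+H\text{ is ill posed for } b,c\big),$$

where the supremum runs over all matrices $A^0$ and all $b,c$ satisfying (H).

Multiplying $A$ by a positive number preserves ill posedness. Hence $\Phi(\sigma H)=\Phi(H)$ for $\sigma>0$, and the size of the noise plays no role. Unsolvable outcomes are not counted as failures. They do not occur if $A^0$ is interior to the solvable matrices and $H$ is small.

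**Definition 2.4.** A *pattern* is a set $E\subseteq[m]\times[n]$, and $\mathbb R^E$ is the space of matrices vanishing outside $E$. A *hole* of $E$ is a block $I\times K$ disjoint from $E$, with $I,K$ nonempty and $|I|+|K|=n$.

**Definition 2.5.** For $0<p<1$, a *$p$-sparse noise* is a matrix with entries $h_{ij}=\xi_{ij}g_{ij}$. All the variables are independent, $\xi_{ij}$ is Bernoulli with mean $p$, and $g_{ij}$ has a symmetric atomless law, which may depend on $i,j$. Its pattern is $E=\{(i,j):\xi_{ij}=1\}$.

Besides duality and the theorems of Carathéodory, Helly and Hall, we use three known facts.

**Remark 2.6.**

i) (Gale [9]; see [14, Section 3.5].) For $d,\nu\ge1$ there are $d+2\nu$ points on the unit sphere of $\mathbb R^{d+1}$ such that every open hemisphere contains at least $\nu$ of them.

ii) (Pajor [15]; see [11, Theorem 5].) A family $\mathcal F\subseteq\{-1,1\}^N$ shatters at least $|\mathcal F|$ subsets of $[N]$. A set $J$ is *shattered* if every sign vector on $J$ is the restriction of a member of $\mathcal F$.

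iii) (Efron–Stein; see [3].) Let $S\subseteq[m]$ contain each index independently with probability $\gamma$. For any set function $D$,
$$\operatorname{Var}D(S)\le\gamma(1-\gamma)\sum_i\mathbb E\big(D(S\setminus\{i\})-D(S\cup\{i\})\big)^2 .$$

## 3 Prescribed Patterns

Fix $A^0$, $b$, $c$ and a pattern $E$. Call row $i$ *void* if $b_i=0$ and $a_i=0$ for every $A\in A^0+\mathbb R^E$. The next lemma shows that only the holes inside an optimal basis matter.

**Lemma 3.1.** *There is a nonzero polynomial $Q$ on $A^0+\mathbb R^E$ with the following property. Suppose that $Q(A)\ne0$ and that $x,y$ solve $\mathcal P_A,\mathcal P_A^D$. Let $B$ be a set of linearly independent rows, active at $x$ and containing the support of $y$. Suppose no hole $I\times K$ has $I\subseteq B$. Then $x$ is the only solution of $\mathcal P_A$. Moreover, either $A$ is well posed, or $x\neq0$ and some row is void.*

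*Proof.* Let $Q$ be the product of those minors of $\begin{pmatrix}A&b\\c&0\end{pmatrix}$ that do not vanish identically on $A^0+\mathbb R^E$. Then a minor vanishing at our $A$ vanishes identically, and so do its derivatives in the entries indexed by $E$.

Every nonempty $I\subseteq B$ with $|I|\le n-1$ meets $E$ in at least $|I|+1$ columns, since otherwise it would give a hole. Hall's theorem therefore yields:

$(*)$ for each $J\subseteq B$ with $|J|\le n-1$ and each column $j$, the pattern $E$ contains a matching of $J$ into $[n]\setminus\{j\}$.

**Step 1.** Let $J$ be the support of $y$, and suppose $|J|\le n-1$. Choose $j$ with $c_j\ne0$ and a matching as in $(*)$. Consider the minor formed by the rows $J$ and the row $c$, on the matched columns and column $j$. It vanishes at $A$, because $c$ is a combination of the rows in $J$. But differentiating it once in each entry of the matching gives $\pm c_j\ne0$, a contradiction.

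Thus $J=B$ and $|B|=n$. By complementarity every primal solution satisfies $A_Bx=b_B$, so $x$ is unique. If no row outside $B$ is active at $x$, every dual solution is supported on $B$, and $A$ is well posed.

**Step 2.** Suppose a row $i\notin B$ is active. If $b_B=0$, then $x=0$. In that case $b\le0$ and $b$ vanishes on $B\cup\{i\}$, contrary to (H). So $b_l\neq0$ for some $l\in B$, and $x\ne0$.

The minor of $(A\ b)$ on the rows $B\cup\{i\}$ vanishes at $A$. For each column $j$, differentiate it in the entries of a matching of $B\setminus\{l\}$ onto $[n]\setminus\{j\}$. This gives

$$a_{lj}b_i-a_{ij}b_l=0\quad\text{identically on }A^0+\mathbb R^E.$$

Taking $j$ with $(l,j)\in E$ shows that $b_i=0$. Then $a_{ij}$ vanishes identically for all $j$, so row $i$ is void. □

**Theorem 3.2.** *Let $m\ge n\ge2$ and let $E$ be a pattern.*

1. *If $E$ has no hole, then for all $A^0$ and all $b,c$ satisfying (H), the ill posed matrices in $A^0+\mathbb R^E$ lie in the zero set of a nonzero polynomial.*
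2. *If $E$ has a hole, there are $A^0,b,c$ satisfying (H) such that a whole neighborhood of $A^0$ in $A^0+\mathbb R^E$ is ill posed. In particular $\Phi(H)=1$ for every random $H$ with values in $\mathbb R^E$.*
3. *The least size of a pattern without holes is $n(m-n+2)$.*

*Proof.* 1. A void row would give a hole, so there is none. A solvable problem has a dual solution supported on independent rows. Apply Lemma 3.1 with $B$ equal to this support.

2. After renumbering, the hole is $[k]\times\{k+1,\dots,n\}$. Let $b=(1,\dots,1)$ and $c=e_1+\dots+e_k$. Put $a_i^0=e_i$ for $i\le k$ and $a_i^0=2e_1$ for $i>k$.

For $A\in A^0+\mathbb R^E$ near $A^0$ we have $A_{[k]}=(M\ \ 0)$, with $M$ near the identity. Hence there is a dual feasible $y$ supported on $[k]$. Every point $x=(M^{-1}b_{[k]},z)$ with $\|z\|\le1$ makes the first $k$ rows active and satisfies the others. All these points are optimal, so $A$ is ill posed. For the last assertion use $\Phi(H)=\Phi(\sigma H)$ and let $\sigma\to0$.

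3. A column with $n-1$ positions outside $E$ gives a hole. So each column needs at least $m-n+2$ entries.

Conversely, give column $j$ the rows $j,j+1,\dots,j+m-n+1$, taken modulo $m$. A proper nonempty subset of $\mathbb Z_m$ grows when it is united with its shift by one. Hence any $k\le n-1$ columns meet $E$ in at least $k+m-n+1$ rows. They miss at most $n-k-1$ rows, so there is no hole. □

## 4 Random Patterns

A sparse pattern has many holes when $m\gg n$. We show that the optimal basis is unlikely to contain one. Since the problem may be degenerate, we first single out a basis.

For $\tau>0$ put $b_i^\tau=b_i-\tau^i$ and $f_\tau(x)=cx+\frac\tau2\|x\|^2$. If the rows in $B$ are linearly independent, let $x_B$ be the minimizer of $f_\tau$ on $\{x:A_Bx=b_B^\tau\}$. We call $B$ a *$\tau$-basis* if

- (B1) its rows are independent, and $c+\tau x_B$ is a combination of them with positive coefficients;
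- (B2) $a_ix_B>b_i^\tau$ for every row $i\notin B$.

Condition (B1) involves only the rows in $B$.

**Lemma 4.1.** *The system $A$, and each system obtained from it by deleting rows, has at most one $\tau$-basis. If $A$ is solvable and $\tau$ is small enough, then $A$ has a $\tau$-basis $B$. In that case there are solutions $x,y$ of $\mathcal P_A,\mathcal P_A^D$ such that $B$ is active at $x$ and contains the support of $y$.*

*Proof.* If $B$ is a $\tau$-basis, then $x_B$ is the unique minimizer of $f_\tau$ under the constraints $a_ix\ge b_i^\tau$, and $B$ is its active set. This proves uniqueness.

Let $A$ be solvable, with solutions $x^*,y^*$ and value $v$. Since $b^\tau\le b$, the function $f_\tau$ has a minimizer $x^\tau$ on $\{x: Ax\ge b^\tau\}$. The optimality conditions and Carathéodory's theorem give a set $B$ satisfying (B1), with $x_B=x^\tau$.

For a fixed independent $B$ we have $x_B=A_B^+b_B^\tau-\tau^{-1}\Pi c$, where $A_B^+$ is the pseudoinverse and $\Pi$ projects onto $\ker A_B$. So for $i\notin B$, the slack $a_ix_B-b_i^\tau$ is a Laurent polynomial in $\tau$ in which $\tau^i$ has coefficient $1$. It has finitely many zeros. Hence (B2) holds for all small $\tau$.

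There are finitely many sets $B$. It thus suffices to prove the last assertion for a set $B$ that is the $\tau$-basis along a sequence $\tau\to0$. For $\tau\le1$,

$$cx^\tau\ge y^*b^\tau\ge v-\tau\|y^*\|_1,\qquad f_\tau(x^\tau)\le v+\tfrac\tau2\|x^*\|^2 .$$

Therefore $x^\tau$ is bounded. Along a subsequence it converges to a feasible $x$ at which $B$ is active. The coefficients in (B1) converge as well, since $A_B$ has independent rows. Their limit gives a dual feasible $y$ supported in $B$. By complementarity, $x$ and $y$ are optimal. □

The next lemma is the main step. It limits how strongly the basis can favor unperturbed rows, and its bound does not involve $m$.

**Lemma 4.2.** *Let $A=A^0+H$ with $H$ a $p$-sparse noise. Fix $\tau>0$ and $K\subseteq[n]$, with $k=|K|$ and $1\le k\le n-1$. For $0<\beta\le1$ put*

$$q=(1-p)^k,\qquad \alpha=1+(1-\beta)\frac{1-q}{2q}.$$

*The probability that $A$ has a $\tau$-basis containing the rows of a hole $I\times K$ is at most $\alpha^{-(n-k)}\beta^{-k}$.*

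*Proof.* Call a row *quiet* if it does not meet $E$ in the columns $K$. This has probability $q$. Let $\mu_i^0$ and $\mu_i^1$ be the laws of $a_i$ given that row $i$ is quiet and is not quiet, respectively. For $x\in\mathbb R^n$ and $j=0,1$, set

$$v_i^j(x)=\mu_i^j\{a:ax\le b_i^\tau\}.$$

**Step 1.** A row with law $\mu_i^1$ can be written as $a+g$, where $a$ has law $\mu_i^0$ and $g$ is symmetric and independent of $a$. Since $\mathbb P(gx\le0)\ge\frac12$,

$$v_i^1(x)\ge\tfrac12v_i^0(x).\tag{4.1}$$

**Step 2.** Consider a second experiment, with probability $\mathbb P'$, in which the rows are again independent. Row $i$ is quiet with law $\mu_i^0$ with probability $\alpha q$. It is not quiet, with law $\mu_i^1$, with probability $\beta(1-q)$. Otherwise it is deleted. This is possible because

$$\alpha q+\beta(1-q)=q+\tfrac{1+\beta}2(1-q)\le1.$$

Let $v_i(x)$ and $v_i'(x)$ be the probabilities, in the two experiments, that row $i$ is present and $a_ix\le b_i^\tau$. By (4.1),

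$$v_i'=qv_i^0+(1-q)\Big(\tfrac{1-\beta}2v_i^0+\beta v_i^1\Big)\le qv_i^0+(1-q)v_i^1=v_i.$$

**Step 3.** For $F\subseteq B$, let $\mathcal E_{B,F}$ be the event that $B$ is the $\tau$-basis and $F$ is the set of its quiet rows. Conditioning on the rows in $B$ gives

$$\mathbb P(\mathcal E_{B,F})=q^{|F|}(1-q)^{|B\setminus F|}\int\mathbf 1_{\rm(B1)}\prod_{i\notin B}\big(1-v_i(x_B)\big)\prod_{i\in F}d\mu_i^0\prod_{i\in B\setminus F}d\mu_i^1 .$$

The same formula holds for $\mathbb P'$, with $\alpha q$, $\beta(1-q)$, $v_i'$ in place of $q$, $1-q$, $v_i$. The events $\mathcal E_{B,F}$ are disjoint by Lemma 4.1. Hence

$$\sum_{B,F}\alpha^{|F|}\beta^{|B\setminus F|}\,\mathbb P(\mathcal E_{B,F})\le\sum_{B,F}\mathbb P'(\mathcal E_{B,F})\le1 .$$

If $B$ contains the rows of a hole $I\times K$, then $|F|\ge n-k$. Since $|B|\le n$, we also have $|B\setminus F|\le k$. The weight of such a term is at least $\alpha^{n-k}\beta^k$, and the claim follows. □

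**Theorem 4.3.** *Let $m\ge n\ge4$, and let $H$ be a $p$-sparse noise with $\lambda=np\ge2\ln n$. Then*

$$\Phi(H)\le20\,\lambda\big(ne^{-\lambda/2}+e^{-\lambda/4}\big).$$

*In particular, if $\varepsilon>0$ is fixed and $p\ge(2+\varepsilon)\ln n/n$, then $\Phi(H)\to0$ as $n\to\infty$, uniformly in $m$.*

*Proof.* Put $\delta=\lambda(ne^{-\lambda/2}+e^{-\lambda/4})$. We may assume $\delta\le1/20$. Note that $\lambda>2$. Fix $A^0,b,c$ and let $A=A^0+H$.

**Step 1. Void rows.** Let $\mathcal V$ be the event that some row is void and $\mathcal P_A$ has a unique solution, which is nonzero. Let $Z=\{i:a_i^0=0,\ b_i=0\}$. For $i\in Z$, let $\mathcal G_i$ be the event that the primal problem without row $i$ has a unique solution $x^i$, and $x^i\ne0$. This event is independent of row $i$, so

$$\mathbb P(\mathcal V)\le(1-p)^n\sum_{i\in Z}\mathbb P(\mathcal G_i).$$

Let $\mathcal W_i$ be the event that $\mathcal G_i$ holds and $a_ix^i<0$. Given the other rows, $a_ix^i$ is symmetric and is nonzero with probability at least $p$. Thus $\mathbb P(\mathcal W_i)\ge\frac p2\mathbb P(\mathcal G_i)$.

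We claim that at most $n+1$ of the events $\mathcal W_i$ occur together. Suppose that at least one occurs.

- If $\mathcal P_A$ is infeasible, Helly's theorem gives an infeasible subsystem of at most $n+1$ rows. It contains every $i$ for which $\mathcal W_i$ holds.
- If $\mathcal P_A$ is feasible, it is solvable. Take a dual solution $y$ with at most $n$ nonzero entries. If $y_i=0$, every solution of $\mathcal P_A$ also solves the problem without row $i$, which excludes $\mathcal W_i$.

This proves the claim, and therefore

$$\mathbb P(\mathcal V)\le\frac{2(n+1)(1-p)^n}{p}\le\frac{4n^2e^{-\lambda}}{\lambda}\le\frac{4\delta^2}{\lambda^3}\le\delta.$$

**Step 2. Reduction to holes.** Given $E$, the entries indexed by $E$ are independent and atomless. So $Q(A)\ne0$ almost surely, where $Q$ is the polynomial of Lemma 3.1. Suppose that $A$ is ill posed, $Q(A)\neq0$, and $\mathcal V$ fails. By Lemmas 3.1 and 4.1, for all small $\tau$ the $\tau$-basis contains the rows of a hole.

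Fatou's lemma along a sequence $\tau\to0$, together with Lemma 4.2, now gives

$$\mathbb P(A\text{ is ill posed})\le\delta+\sum_{k=1}^{n-1}\theta_k,\qquad \theta_k=\binom nk\alpha^{-(n-k)}\beta^{-k},$$

where $\beta\in(0,1]$ may be chosen separately for each $k$.

**Step 3. The sum.** Put $\pi_k=\tanh(kp/2)$. Since $e^{(n-1)p}\ge n^{3/2}\ge2n$, we have $\pi_{n-1}\ge1-1/n$. By concavity, $\pi_k\ge k/n$ for all $k\le n-1$. So we may take $\beta=k/(n\pi_k)$. From $q\le e^{-kp}$ we get

$$\alpha\ge1+(1-\beta)\frac{e^{kp}-1}2=\frac{1-\beta\pi_k}{1-\pi_k}=\frac{n-k}{n(1-\pi_k)}.$$

Hence

$$\theta_k\le\binom nk\Big(\frac{n\pi_k}k\Big)^k\Big(\frac{n(1-\pi_k)}{n-k}\Big)^{n-k}.$$

The function $\varphi(u)=\frac nu e^{-p(n-u)/2}$ is log-convex. Its values at $u=1$ and $u=n/2$ are at most $2\delta/\lambda$. Thus $\varphi\le2\delta/\lambda$ on $[1,n/2]$.

For $k\le n/2$, use $\binom nk\le(en/k)^k$, $\pi_k\le kp/2$, $1-\pi_k\le e^{-kp/2}$ and $(\frac n{n-k})^{n-k}\le e^k$. They give

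$$\theta_k\le\big(e^2\lambda\varphi(k)/2\big)^k\le(e^2\delta)^k.$$

For $k=n-u$ with $1\le u<n/2$, use $\binom nk\le(en/u)^u$, $(n\pi_k/k)^k\le e^u$ and $1-\pi_k\le2e^{-kp}$. They give

$$\theta_k\le\big(2e^2\varphi(u)^2\big)^u\le(2e^2\delta^2)^u\le\delta^u.$$

Summing the two geometric series yields $\sum_k\theta_k\le13\delta$. Hence $\Phi(H)\le14\delta$. □

The next example shows that the symmetry of the noise cannot simply be omitted.

**Example 4.4.** Let every row of $A^0$ be $e_1$, and let $b=(1,\dots,1)$ and $c=e_1$. Suppose the $g_{ij}$ are positive. Then $x=e_1$ stays feasible, and each unperturbed row supplies a dual solution. For fixed $n$ and $p<1$, two such rows exist with probability tending to $1$ as $m\to\infty$.

## 5 Lower Bounds

Both lower bounds rest on one family of problems, with $b=(1,\dots,1)$ and $c=e_1$. It confines the optimal basis to slightly more than $n$ rows, while letting it avoid any small set of them.

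**Lemma 5.1.** *Let $T\subseteq\{2,\dots,n\}$ with $1\le|T|\le n-3$. Let $\nu\ge1$ be an integer, and let $R\subseteq[m]$ with $|R|\ge n+2\nu$. For any random matrix $H$, $\Phi(H)$ is at least the probability that both of the following hold:*

- *(a) fewer than $\nu$ rows of $H_{R,T}$ are nonzero;*
- *(b) $H_{R,T}\,w\ge0$ for some $w\in\mathbb R^T\setminus\{0\}$.*

*Proof.* Write $x=(x_1,u,z)$, where $z\in\mathbb R^T$ and $u\in\mathbb R^{d+1}$, with $d=n-|T|-2$. Assign to each $i\in R$ one of the $d+2\nu$ points of Remark 2.6 i), say $v_i$, using every point at least once. Define $A^0$ by

$$a_i^0=(1,v_i,0)\quad(i\in R),\qquad a_i^0=\Lambda e_1+a_i'\quad(i\notin R).$$

Here $\Lambda>0$ is a parameter and the $a_i'$ are arbitrary fixed rows.

Fix a value of $H$ satisfying (a) and (b), with rows $h_i$, and let $C=\max_i\|h_i\|$. Let $F$ be the set of $i\in R$ for which $h_i$ vanishes on $T$. By (a), every open hemisphere contains some $v_i$ with $i\in F$. By compactness there is $r>0$, depending only on $F$, such that

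$$\min_{i\in F}v_iu\le-r\|u\|\quad\text{for all }u.$$

Choose $\sigma>0$ with $\sigma C\le\min\{r,1/2\}$. Consider the problem with matrix $A^0+\sigma H$, keeping only the rows in $R$. The point $2e_1$ is feasible. The rows in $F$ force every feasible point to satisfy

$$1\le x_1-r\|u\|+\sigma C(|x_1|+\|u\|)\le x_1+|x_1|/2,$$

so $x_1\ge2/3$. This reduced problem therefore has a solution $\bar x$.

Extend $w$ by zeros. Then $cw=0$, and $(a_i^0+\sigma h_i)w\ge0$ for $i\in R$. So the whole segment $[\bar x,\bar x+w]$ is optimal for the reduced problem. The segment does not depend on $\Lambda$, and $x_1\ge2/3$ on it. For all large $\Lambda$ it thus satisfies the rows outside $R$ as well, and $A^0+\sigma H$ is ill posed.

By Fatou's lemma as $\Lambda\to\infty$,

$$\Phi(H)=\Phi(\sigma H)\ge\mathbb P\big(\text{(a), (b) and }\sigma C\le\min\{r,1/2\}\big).$$

Letting $\sigma\to0$ completes the proof. □

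When $m-|R|\ge|T|$, the rows $a_i'$ can be chosen so that $A^0$ has rank $n$, as required in [12].

In the rest of this section we put

$$\ell=\lceil n/\ln^2n\rceil,\qquad \nu=\lceil n/\sqrt{\ln n}\,\rceil,$$

so that $\ell\ln n=o(\nu)$ and $\nu=o(n)$. Limits are taken as $n\to\infty$, and they are uniform in $m$ and $H$.

**Theorem 5.2.** *Fix $0<\varepsilon<1$. If $m\ge(1+\varepsilon)n$ and $H$ is a $p$-sparse noise with $p\le(2-\varepsilon)\ln n/n$, then $\Phi(H)\to1$.*

*Proof.* Take $|T|=\ell$ and $|R|=n+2\nu$ in Lemma 5.1, which is possible for large $n$. The expected number of nonzero entries of $H_{R,T}$ is $O(\ell\ln n)=o(\nu)$. So (a) holds with probability tending to $1$.

A given column of $H_{R,T}$ has no negative entry with probability

$$(1-p/2)^{n+2\nu}\ge n^{-1+\varepsilon/2-o(1)}.$$

The $\ell=n^{1-o(1)}$ columns are independent. With probability tending to $1$, some column $j$ is therefore nonnegative, and $w=e_j$ gives (b). □

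For a general $H$ the columns may be strongly dependent, and two further lemmas replace independence. Let $S_\gamma\subseteq[m]$ contain each index independently with probability $\gamma$.

**Lemma 5.3.** *Let $M$ be an $m\times\ell$ matrix. Put $D(S)=\ell-\operatorname{rank}M_S$ and $f(\gamma)=\mathbb E\,D(S_\gamma)$. For $0<\gamma_1<\gamma_2<1$,*

$$\mathbb P\big(D(S_{\gamma_1})=0\big)\le\frac1{f(\gamma_2)\ln(\gamma_2/\gamma_1)}.$$

*Proof.* The differences $\Delta_i=D(S_\gamma\setminus\{i\})-D(S_\gamma\cup\{i\})$ take the values $0$ and $1$. Differentiating the expectation gives $-f'(\gamma)=\sum_i\mathbb E\Delta_i$. So Remark 2.6 iii) yields $\operatorname{Var}D(S_\gamma)\le-\gamma f'(\gamma)$. Also $f(\gamma)>0$ for $\gamma<1$. For $\gamma_1\le\gamma\le\gamma_2$, monotonicity and Chebyshev's inequality give

$$\mathbb P\big(D(S_{\gamma_1})=0\big)\le\mathbb P\big(D(S_\gamma)=0\big)\le\gamma\,(1/f)'(\gamma).$$

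Divide by $\gamma$ and integrate over $[\gamma_1,\gamma_2]$. □

**Lemma 5.4.** *Let $u_1,\dots,u_N\in\mathbb R^\ell$, and let $\zeta_1,\dots,\zeta_N$ be independent uniform signs. The probability that no $w\ne0$ satisfies $\zeta_iu_iw\ge0$ for all $i$ is at most the probability that a uniformly random subfamily of the $u_i$ spans $\mathbb R^\ell$.*

*Proof.* Let $\mathcal F$ be the set of sign vectors for which no such $w$ exists. Suppose that $\mathcal F$ shatters $J$. We claim that the $u_i$ with $i\notin J$ span $\mathbb R^\ell$.

Otherwise some $w\ne0$ is orthogonal to all of them. Since $J$ is shattered, some $\zeta\in\mathcal F$ has $\zeta_iu_iw\ge0$ for all $i\in J$. The same inequality then holds for all $i$, a contradiction.

By Remark 2.6 ii), there are at least $|\mathcal F|$ spanning subfamilies. □

Call $H$ *sign symmetric* if its law is unchanged when any one row is multiplied by $-1$. Sparse noise has this property.

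**Theorem 5.5.** *Fix $0<\varepsilon<1$ and let $m\ge(1+\varepsilon)n$. Let $H$ be any random matrix that almost surely has at most $s$ nonzero entries. Then $\Phi(H)\to1$ in each of the following cases:*

1. *$s\le(1-\varepsilon)(m-n)\ln n$;*
2. *$H$ is sign symmetric and $s\le(1-\varepsilon)(2m-n)\ln n$.*

*Proof.* Let $\kappa=1$ in the first case and $\kappa=2$ in the second. We may take $s=(1-\varepsilon)(\kappa m-n)\ln n$. Fix $0<\eta<\varepsilon/2$ so small that

$$\frac{(1+\eta)(1+2\eta)(1-\varepsilon)}{1-2\eta/\varepsilon}\le1-\frac\varepsilon2 .\tag{5.1}$$

Put $\gamma_j=(1+j\eta)n/(\kappa m)$ for $j=1,2$, so that $\kappa\gamma_2<1$.

Choose $R=S_{\kappa\gamma_1}$, and let $T$ be a uniform $\ell$-element subset of $\{2,\dots,n\}$. Take $R$, $T$ and $H$ independent. We average Lemma 5.1 over $R$ and $T$. It then suffices to show that each of the conditions $|R|\ge n+2\nu$, (a) and (b) holds with probability tending to $1$.

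**Step 1.** The size of $R$ is binomial with mean $(1+\eta)n$, which settles the first condition. The expected number of nonzero entries of $H_{R,T}$ is at most

$$\kappa\gamma_1s\ell/(n-1)=O(\ell\ln n)=o(\nu).$$

This settles (a).

**Step 2.** Call a column of $H$ *light* if it has at most $(1+\eta)s/n$ nonzero entries. At least $\eta n/(1+\eta)$ columns are light. By Chebyshev's inequality, $T$ contains at least $\eta\ell/4$ light columns with probability tending to $1$.

Fix $H$ and $T$ with this property, and apply Lemma 5.3 to $M=H_{[m],T}$. Every zero column of $M_S$ contributes one to $D(S)$. Using $1-\gamma\ge e^{-\gamma/(1-\gamma)}$, we obtain

$$f(\gamma_2)\ge\frac{\eta\ell}4\exp\Big(-\frac{(1+\eta)s}n\cdot\frac{\gamma_2}{1-\gamma_2}\Big).$$

Since $\kappa m-n\ge\varepsilon n$,

$$\frac{\gamma_2}{1-\gamma_2}=\frac{(1+2\eta)n}{\kappa m-n-2\eta n}\le\frac{(1+2\eta)n}{(1-2\eta/\varepsilon)(\kappa m-n)}.$$

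By (5.1), $f(\gamma_2)\ge\frac{\eta\ell}4n^{-1+\varepsilon/2}$, which tends to infinity. The ratio $\gamma_2/\gamma_1$ is a constant larger than $1$. Hence

$$\mathbb P\big(\operatorname{rank}M_{S_{\gamma_1}}=\ell\big)\to0,\tag{5.2}$$

uniformly over such $H$ and $T$.

**Step 3.** If $\kappa=1$, then $R=S_{\gamma_1}$. By (5.2), $H_{R,T}$ has a nonzero kernel vector with probability tending to $1$. This gives (b).

If $\kappa=2$, multiply the rows of $H$ by independent uniform signs. This changes neither the law of $H$ nor the light columns. Given $H$, $T$ and $R$, Lemma 5.4 bounds the probability that (b) fails by the probability that the rows of $M$ in a uniformly random subset of $R$ have rank $\ell$. Averaged over $R=S_{2\gamma_1}$, that subset has the law of $S_{\gamma_1}$. So (5.2) again gives (b). □

For $0<\delta<1$, let $s_\delta(m,n)$ be the least $s$ such that some random matrix with at most $s$ nonzero entries has $\Phi\le\delta$. Define $s_\delta^{\rm sym}(m,n)$ in the same way, using only sign symmetric matrices.

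**Corollary 5.6.** *Fix $0<\delta<1$ and let $n\to\infty$. If $m\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$, then both quantities have order $m\ln n$. If $m/n\to\infty$, then*

$$(1-o(1))\,m\ln n\le s_\delta(m,n)\le s_\delta^{\rm sym}(m,n)=(2+o(1))\,m\ln n.$$

*Proof.* The lower bounds follow from Theorem 5.5. For the upper bound, fix $\eta>0$ and take a $p$-sparse noise with $p=(2+\eta)\ln n/n$. Replace it by $0$ whenever it has more than $(2+2\eta)m\ln n$ nonzero entries. This happens with probability tending to $0$, and the replacement preserves sign symmetry. Theorem 4.3 now applies. □

## 6 Conclusions

We have measured how far the space of perturbations in [12] can be reduced. With prescribed entries very little can be saved when $m\gg n$: the minimum is $n(m-n+2)$. With random entries and $m\ge(1+\varepsilon)n$, the right order is $m\ln n$, and for independent symmetric noise the threshold is $2\ln n$ entries per row. Perturbing $b$ and $c$ takes only $m+n$ numbers, so in this range a logarithmic factor is the unavoidable cost of keeping them fixed.

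The lower bounds of Section 5 do need more constraints than variables, as the following example shows.

**Example 6.1.** For $m=n$, the pattern in Theorem 3.2 has $2n$ entries. Independent Gaussian noise on these entries is sign symmetric and has $\Phi=0$.

Two questions remain open. First, without sign symmetry and for $m/n\to\infty$, Corollary 5.6 locates the optimal constant only between $1$ and $2$. Second, Theorem 4.3 gives uniqueness but no estimate of the distance to ill posedness. It would be interesting to bound this distance when only $O(\ln n)$ entries per row are perturbed.

## References

[1] E. Bach, A.E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613, 2025.

[2] H.F. Bohnenblust, S. Karlin and L.S. Shapley, Solutions of discrete, two-person games, in *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, Princeton University Press, 1950, pp. 51–72.

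[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] A. Charnes, Optimality and degeneracy in linear programming, *Econometrica* 20 (1952) 160–170.

[5] S. Chenakkod, M. Dereziński, X. Dong and M. Rudelson, Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193, 2026.

[6] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4 (1989) 387–421.

[7] S.H. Dau, W. Song, Z. Dong and C. Yuen, Balanced sparsest generator matrices for MDS codes, arXiv:1301.5108, 2013.

[8] P. Erdős and A. Rényi, On random matrices, *Publ. Math. Inst. Hungar. Acad. Sci.* 8 (1964) 455–461.

[9] D. Gale, Neighboring vertices on a convex polyhedron, in *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, Princeton University Press, 1956, pp. 255–263.

[10] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.* 25 (2001) 569–590.

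[11] L. Kozma and S. Moran, Shattering, graph orientations, and connectivity, arXiv:1211.1319, 2012.

[12] R. Lucchetti, P. Radrizzani and S. Villa, Generic well posedness in linear programming, *Pac. J. Optim.* 4 (2008) 513–525.

[13] O.L. Mangasarian and R.R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.* 17 (1979) 745–752.

[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[15] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[16] R. Shah, N. Srivastava and E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926, 2024.

[17] D.A. Spielman and S.-H. Teng, Smoothed analysis of termination of linear programming algorithms, *Math. Program.* Ser. B 97 (2003) 375–404.

[18] T. Tao and V. Vu, Random matrices: the circular law, *Commun. Contemp. Math.* 10 (2008) 261–307.
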